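# Beyond BigSurvSGD: Which Analytic Transformation Models Can Be Fit from Fixed-Size Strata under Covariate-Dependent Censoring?

Claude

*Autonomous unpublished manuscript*

## Abstract

BigSurvSGD fits the Cox model with a loss that involves only $s$ subjects at a time and needs no estimate of the baseline hazard or the censoring distribution. We determine which transformation models have such a loss, assuming an analytic error hazard and censoring that may depend arbitrarily on the covariates. Our main tool is a linearization theorem: a bounded statistic of $s$ subjects that has mean zero for every baseline and every censoring pattern also has mean zero throughout the additive hazards model spanned by the original model.

There are three consequences.

1. For linear scores with a nonzero coefficient and covariates with a density, a smooth identifying loss exists for some $s$ exactly when the error hazard is an exponential polynomial.
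2. For unrestricted bounded scores and nonatomic covariates, only the Cox model has a smooth Fisher-consistent loss that grows quadratically in $L^2$.
3. In the proportional odds model with covariates that have a density, no bounded Fisher-consistent loss, smooth or not, identifies the length of the coefficient vector. With bounded scores, bounded baseline odds and a positive chance of complete follow-up, the least bias of a bounded estimating function of fixed sensitivity lies between $e^{-Cs\log s}$ and $Ce^{-cs}$.

The upper bound comes from a new, exactly Fisher-consistent proportional odds loss whose strata have a random size with exponential tails.

## 1 Introduction

Stochastic gradient descent (SGD) needs an objective that is an average of small pieces. The Cox partial likelihood is not of this form, because each event is compared with everyone still at risk. Tarkhan and Simon (2020) replaced it by the expected partial likelihood of a stratum of $s$ random subjects. This objective is optimized by the true regression function for every $s\ge2$. Their method, BigSurvSGD, never estimates the baseline hazard or the censoring distribution, and it applies to neural networks as well as to linear scores.

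Proportional hazards is often a poor assumption. The usual alternatives include the proportional odds model, frailty models and the Box–Cox family, all of which are transformation models. One would like to train them in the same way.

Without censoring this is easy. In any transformation model, the chance that one subject fails before another is a known function of the difference of their scores, which gives a loss on pairs. With censoring, that loss is no longer valid. But a loss on $s$ subjects can use their times, event indicators and covariates in arbitrary ways, and one might expect some sufficiently large stratum to repair it.

We show that, when censoring may depend on the covariates, this is usually impossible, and we identify the exceptions. Unbiased statistics of a fixed number of subjects can exploit only *linear* relations among their hazards. Proportional hazards is such a relation. Proportional odds is a linear relation among reciprocals of hazards, and no fixed stratum can use it. We then measure the size of this obstruction for proportional odds and remove it by letting the stratum size be random.

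Section 2 reviews earlier work. Section 3 defines the models and losses and states the linearization theorem. Section 4 gives the classification for linear and unrestricted scores. Section 5 treats proportional odds, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

Kvamme et al. (2019) trained neural Cox models on sampled risk sets. Zeng et al. (2024) proved that the strata objective of Tarkhan and Simon grows quadratically in $L^2$, and derived nearly minimax rates for deep Cox models from this property. Iashchinskaia and Gladin (2026) study stochastic optimization of the full partial likelihood. These works use Cox-type objectives.

For other transformation models, estimators of the full coefficient vector also estimate a nuisance function. Cheng et al. (1995) weight pairs by an estimated censoring distribution. Murphy et al. (1997), Yang and Prentice (1999), Chen et al. (2002), Zucker (2005) and Zeng and Lin (2006) estimate the baseline. Khan and Tamer (2007) avoid both with a discontinuous rank criterion, which recovers the coefficient only up to scale.

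The closest impossibility results concern binary panel data with fixed effects. Chamberlain (2010) singled out the logistic link for two periods. Davezies et al. (2020), following Bonhomme (2012), found determinant moment conditions for longer panels when the odds are a sum of exponentials. The moment condition behind our Theorem 2(b) is a continuous-time analogue of theirs. Dhaene and Weidner (2023) study approximate moment conditions. In those models the outcome set is finite and the nuisance parameter is a number. Here the loss is an arbitrary function of continuous times and the nuisance parameters are functions. Losses on several observations are studied in general by Casalaina-Martin et al. (2017).

Under the assumptions of Section 3, our contributions are as follows.

- We characterize the bounded statistics of $s$ subjects that are unbiased for every baseline and censoring pattern (Theorem 1).
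- We classify the models whose linear coefficients can be identified by a smooth strata loss, and determine the necessary stratum size within a factor of four (Theorem 2).
- We show that the quadratic growth used in deep Cox theory is unavailable for smooth strata losses in every other model of the class (Theorem 3).
- For proportional odds, we determine the exponent of the best bias up to a factor $\log s$, and construct an exact loss with bounded expected stratum size (Theorems 4 and 5).

## 3 Methodology

### 3.1 Transformation models

A subject has covariates $X$ in a bounded open set $\mathcal X\subset\mathbb R^p$, an event time $T$, and a censoring time $C\in[0,\tau]$ that is independent of $T$ given $X$. We observe $D=(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. The cumulative hazard is

$$
\Lambda(t\mid x)=R\big(\log\Lambda_0(t)+f^*(x)\big),\qquad R(u)=\int_{-\infty}^u r(v)\,dv. \tag{1}
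$$

The *error hazard* $r$ is known, positive, real analytic and integrable at $-\infty$. The *baseline* $\Lambda_0$ is unknown, nondecreasing and absolutely continuous, with $\Lambda_0(0)=0$. A subject with score $\eta=f^*(x)$ has hazard

$$
\lambda(t)=a(\Lambda_0(t),\eta)\,\Lambda_0'(t),\qquad a(z,\eta)=r(\log z+\eta)/z .
$$

The choice $r(u)=e^u$ gives the Cox model. So does $r(u)=c_1e^{c_2u}$, after rescaling the score and relabelling the baseline. The choice $r(u)=e^u/(1+e^u)$ gives the proportional odds model, in which $a(z,\eta)=1/(z+e^{-\eta})$.

Fix any constants $M,Z>0$ and $\pi_0\in(0,1)$. A *design* consists of a baseline and a joint law of $(X,C)$ such that

$$
\Lambda_0(\tau)\le Z,\qquad P(C=\tau\mid X)\ge\pi_0 .
$$

Our negative results are therefore not caused by a lack of follow-up. They hold even if 99% of the subjects at each covariate value are followed until failure or the end of the study.

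### 3.2 Strata losses

We consider two classes of scores.

- **Linear scores** are $f(x)=b^\top x$. Here $b$ lies in a bounded, open, convex set $\Theta$ that excludes $0$, and $|b^\top x|\le M$. The true coefficient is $\beta$. A strata loss is a bounded measurable function $\ell(b;D_1,\dots,D_s)$.
- **Unrestricted scores** are all measurable $f$ with $\sup|f|<M$. A strata loss is a bounded measurable function $\ell(\eta;D_1,\dots,D_s)$, evaluated at $\eta_i=f(X_i)$.

The *objective* $L$ is the expected loss over $s$ independent subjects. A loss is *Fisher consistent* if the true score minimizes $L$, for every design and every true score in the class. It is *smooth* if it has two continuous derivatives in its first argument, bounded uniformly in the data. Averaging over permutations of the subjects does not change $L$, so we take losses to be symmetric.

A constant loss is Fisher consistent in this sense. The question is whether an informative one exists.

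### 3.3 The linearization theorem

Fix $s$ independent subjects with hazards $\lambda_i(t)=a_i(\Lambda_0(t))\Lambda_0'(t)$, where each $a_i$ is positive, analytic on $(0,\infty)$ and integrable at zero. This setting includes (1), with $a_i=a(\cdot,\eta_i)$, but requires no index structure. Put

$$
\mathbf a(z)=(a_1(z),\dots,a_s(z)),\qquad V=\operatorname{span}\{\mathbf a(z):z>0\}\subseteq\mathbb R^s .
$$

**Theorem 1.** *Let $\psi$ be a bounded measurable function of $(Y_i,\delta_i)_{i\le s}$. The following are equivalent.*

*(i) $E\psi=0$ for every baseline with $\Lambda_0(\tau)\le Z$ and all fixed censoring times $c_1,\dots,c_s\in[0,\tau]$.*

*(ii) $E\psi=0$ under any independent censoring and any integrable hazards such that $(\lambda_1(t),\dots,\lambda_s(t))\in V$ for all $t$.*

*In particular, if $a_1,\dots,a_s$ are linearly independent, then (i) implies that $E\psi=0$ whatever the hazards are.*

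Condition (ii) describes an additive hazards model in the sense of Aalen (1980). An unbiased statistic thus has the same mean throughout this much larger model.

Every linear relation does give an unbiased statistic. Let

$$
n_i=1\{\delta_i=1,\ Y_j>Y_i\text{ for all }j\ne i\} \tag{2}
$$

indicate that the first exit from the stratum is an event of subject $i$. Then $En_i=\int_0^\tau\lambda_i(t)\prod_jP(Y_j>t)\,dt$. Hence $\sum_im_ia_i=0$ implies $E\sum_im_in_i=0$.

## 4 Which models can be fit from strata

### 4.1 Linear scores

Let $\mathcal E$ be the span of the translates of $r$, and call $q=\dim\mathcal E$ the *order* of the model. The order is finite exactly when $r$ is an exponential polynomial, that is, a finite sum of terms $c\,u^je^{\omega u}$ with complex $c$ and $\omega$.

**Theorem 2.** *Consider linear scores.*

*(a) If $s\le q$, every smooth Fisher-consistent loss on $s$ subjects has a constant objective in every design in which $X$ has a density. When $q=\infty$, this holds for all $s$.*

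*(b) If $q<\infty$, there is a smooth Fisher-consistent loss on $4q$ subjects with the following property. In every design in which $X$ has a density and $\Lambda_0(\tau)>0$, the objective has the unique minimizer $\beta$ and a positive definite Hessian there.*

### 4.2 Unrestricted scores

For flexible scores, such as neural networks, uniqueness of the minimizer is not enough to give a useful rate. Call a loss *well posed* at a design and true score $f^*$ if, for some $c>0$,

$$
L(f)-L(f^*)\ge c\operatorname{Var}\{f(X)-f^*(X)\} \tag{3}
$$

for all $f$ in a uniform neighbourhood of $f^*$. The variance appears because a constant added to the score can be absorbed by the baseline.

**Theorem 3.** *Suppose $r$ is not of the form $c_1e^{c_2u}$. Let $\ell$ be a smooth Fisher-consistent loss for unrestricted scores, on any number of subjects.*

*(a) Given distinct covariate values, changing one subject's score while keeping the others at their true values leaves the conditional expected loss unchanged.*

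*(b) The loss is not well posed at any design with a nonatomic covariate law.*

*In the Cox model, the partial likelihood of pairs is well posed whenever $\Lambda_0(\tau)>0$.*

The table applies both theorems to standard models. For the infinite orders, note that an exponential polynomial is entire, and that by Appendix B an admissible one cannot be polynomially bounded.

| Model | $r(u)$ | Order | Smooth identifying loss, linear scores | Smooth well-posed loss |
|---|---|---|---|---|
| Cox | $e^u$ | $1$ | yes | yes |
| Box–Cox, integer $\rho\ge2$ | $e^u(1+e^u)^{\rho-1}$ | $\rho$ | yes | no |
| Box–Cox, noninteger $\rho>0$ | $e^u(1+e^u)^{\rho-1}$ | $\infty$ | no | no |
| Proportional odds, gamma frailty | $e^u/(1+\theta e^u)$, $\theta>0$ | $\infty$ | no | no |
| Normal errors | $\phi(u)/\{1-\Phi(u)\}$ | $\infty$ | no | no |

Dependence of censoring on the covariates is essential. Under proportional odds with censoring independent of $X$, the following sum over cyclic permutations $(i,j,k)$ of $(1,2,3)$ has mean zero for each $t$:

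$$
\sum (e^{\eta_j}-e^{\eta_k})\,1\{Y_j>t,\ Y_k>t\}.
$$

This follows from $1/P(T_i>t)=1+e^{\eta_i}\Lambda_0(t)$.

## 5 The proportional odds model

In this section $c$ and $C$ are positive constants that depend only on $M$, $Z$, $\pi_0$ and $\mathcal X$, unless stated otherwise.

### 5.1 Strata of fixed size

Theorem 2 leaves open the use of a nonsmooth loss, or of a gradient with a small bias. For an estimating function $\psi(D_1,\dots,D_s)$ evaluated at $\beta$, define

$$
\operatorname{bias}(\psi)=\sup_{\text{designs}}|E_\beta\psi| .
$$

**Theorem 4.** *Consider the proportional odds model with linear scores and $s\ge2$.*

*(a) Every Fisher-consistent strata loss, with no continuity assumed, satisfies $L(\theta b)=L(b)$ whenever $\theta>0$, both $b$ and $\theta b$ lie in $\Theta$, and $X$ has a density.*

*(b) Let $|\psi|\le1$. Suppose $|E_{\beta'}\psi|\ge\Delta>0$ for some $\beta'\in\Theta$, in some design in which $\beta^\top X$ has a density bounded by $\bar p$. Then*

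$$
\operatorname{bias}(\psi)\ge(\Delta/s)^{Cs},
$$

*where $C$ also depends on $\bar p$.*

We call $\Delta$ the sensitivity of $\psi$. Some such condition is needed to exclude $\psi=0$.

### 5.2 Strata of random size

The basic operation of our loss is a *relay*. Read fresh subjects in turn, and call a subject a record if its $Y$ exceeds all earlier values in the relay. Stop at the first record that either is an event or has $Y=\tau$. In the first case return its time and covariates as $(T^\circ,X^\circ)$. In the second case return $T^\circ=\infty$.

The loss at a score $f$ with $|f|\le M$ is computed as follows. Put $w=e^{-2M}$.

1. Read two subjects. Return zero unless one of them, $i$, has an event at a time $t$ and the other, $j$, has $Y_j>t$.
2. Draw an integer $\kappa\ge1$ with $P(\kappa\ge k)=(1-w/2)^{k-1}$, and run $\kappa$ relays.
3. For relay $k$, set
$$
(U_k,W_k)=\frac1{2e^M}\begin{cases}\big(e^{-f(X_i)},\ e^{-f(X_i)}+e^{-f(X_j)}\big),&T_k^\circ\ge t,\\[2pt] \big(e^{-f(X_k^\circ)},\ 2e^{-f(X_k^\circ)}\big),&T_k^\circ<t.\end{cases}
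$$
4. Compute
$$
\xi=\sum_{k=1}^{\kappa}\frac{U_k\prod_{l<k}(1-W_l)}{(1-w/2)^{k-1}} .
$$
5. Repeat steps 2–4 independently to obtain $\xi'$, and return $\ell=\xi\xi'$.

Let $N$ be the number of subjects read. It does not depend on $f$.

Several ingredients have precedents. The relay is a sampling version of Efron's (1967) redistribution to the right. Appendix E uses the linear equation for the baseline odds of Yang and Prentice (1999). Substituting a baseline functional into a comparison of hazards follows Zucker (2005). Random truncation of a series is a standard debiasing device (Rhee and Glynn, 2015).

**Theorem 5.** *In the proportional odds model with $|f|,|f^*|\le M$, this loss has the following properties.*

*(a) It is bounded, and $P(N>s)\le Ce^{-cs}$. For linear scores, its first three derivatives in $b$ are bounded.*

*(b) In every design,*

$$
L(f)-L(f^*)\ge c\,\Lambda_0(\tau)\operatorname{Var}\{f(X)-f^*(X)\}.
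$$

*(c) For linear scores, the bounded estimating function $\psi_s=1\{N\le s\}\nabla\ell(\beta)$ uses at most $s$ subjects and has bias at most $Ce^{-cs}$. Fix a design with $\Lambda_0(\tau)>0$ and $\operatorname{Cov}(X)$ nonsingular, and any $\beta'\ne\beta$ sufficiently close to $\beta$. Then $|E_{\beta'}\psi_s|$ is bounded away from zero for all large $s$.*

The untruncated loss therefore supplies bounded, unbiased stochastic gradients at constant expected cost. If a cap $s$ is imposed, a bias of at most $n^{-1/2}$ at fixed sensitivity requires $s\gtrsim\log n/\log\log n$ by Theorem 4(b). By Theorem 5(c), a cap of order $\log n$ suffices.

## 6 Conclusion

The BigSurvSGD construction depends on the linearity of the proportional hazards relation. Among analytic transformation models with covariate-dependent censoring, smooth fixed-size losses extend to exponential-polynomial error hazards when the scores are linear. Well-posed losses for unrestricted scores do not extend beyond the Cox model. For proportional odds, strata of random size restore both Fisher consistency and quadratic growth.

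These results do not restrict methods that carry an estimate of the baseline or of the censoring law. They also do not cover models outside the stated class, such as accelerated failure time models. We have not shown that the new losses are convex or efficient, and we make no claim about global convergence of SGD on them. The factor $\log s$ between the exponents in Theorems 4 and 5 remains open.

## Appendix

### A Proof of Theorem 1

Clearly (ii) implies (i). We prove the converse.

Write $\langle\psi,\mu\rangle=\int\psi\,d\mu$. Let $\mathsf c_t$ and $\mathsf e_t$ be the point masses at the outcomes $(t,0)$ and $(t,1)$, and put $\mathsf d_t=\mathsf e_t-\mathsf c_t$.

**Step 1: Removing the survival function.** For a hazard $\lambda$, define the signed measure

$$
Q^y(\lambda)=\mathsf c_y+\int_0^y\lambda(t)\,\mathsf d_t\,dt .
$$

Suppose the law of $(Y,\delta)$ has event density $\lambda(t)P(Y>t)$, as it does under independent censoring. Then that law equals $E\,Q^Y(\lambda)$. Indeed, $E\,\mathsf c_Y$ labels every exit as censored, and the integral relabels exactly the mass of the events.

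Conversely, let $S(t)=\exp(-\int_0^t\lambda)$. The law under censoring at $c$ is $P^c=S(c)\mathsf c_c+\int_0^cS(t)\lambda(t)\mathsf e_t\,dt$. Since $(1/S)'=\lambda/S$, Fubini's theorem gives

$$
Q^y(\lambda)=\frac{P^y}{S(y)}-\int_0^y\frac{\lambda(c)}{S(c)}\,P^c\,dc . \tag{A.1}
$$

The weights in (A.1) have total absolute mass at most $2/S(y)$.

For vectors $y=(y_i)$ and $\lambda=(\lambda_i)$, set

$$
\Psi(y,\lambda)=\Big\langle\psi,\bigotimes_iQ^{y_i}(\lambda_i)\Big\rangle .
$$

By independence,

$$
E\psi=E\,\Psi\big((Y_1,\dots,Y_s),\lambda\big). \tag{A.2}
$$

By (A.1), condition (i) implies $\Psi(\cdot,\lambda)=0$ for the hazards generated by any allowed baseline.

**Step 2: Expansion in the hazards.** Multiplying out the product gives

$$
\Psi(y,\lambda)=\sum_{k=0}^s\int_{0<t_1<\dots<t_k<\tau}K_k(y,t)[\lambda(t_1),\dots,\lambda(t_k)]\,dt . \tag{A.3}
$$

Here $K_k$ is the multilinear form

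$$
K_k(y,t)[v_1,\dots,v_k]=\sum_{i_1,\dots,i_k\text{ distinct}}\langle\psi,\mu_{i_1\dots i_k}\rangle\prod_{m=1}^kv_{m,i_m}1\{t_m<y_{i_m}\}.
$$

The product measure $\mu_{i_1\dots i_k}$ has factor $\mathsf d_{t_m}$ for subject $i_m$, and factor $\mathsf c_{y_i}$ for every other subject $i$. It suffices to show that, for each $y$ and almost every $t$, the form $K_k(y,t)$ vanishes on $V^k$.

**Step 3: Cutting time into cells.** Fix $y$ and $k$. Take disjoint closed intervals $I_1<\dots<I_k$ in $(0,\tau)$ that contain no $y_i$. Partition $(0,\tau]$ into cells so that:

- each $I_m$ is a cell, up to its endpoints;
- each $y_i$ is a cut point;
- at least $s+1$ cells lie before $I_1$, and between each pair of consecutive $I_m$.

For a cell $J=(t,t']$, put

$$
\sigma_J=\mathsf c_{t'}-\mathsf c_t,\qquad Q_i(J)=Q^{t'}(\lambda_i)-Q^t(\lambda_i)=\sigma_J+\int_J\lambda_i(u)\,\mathsf d_u\,du .
$$

Add an initial cell $\{0\}$, for which both quantities are $\mathsf c_0$. At most $(s+2)^2$ cells are needed in all.

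An *assignment* $\mathbf J=(J_1,\dots,J_s)$ gives one cell to each subject. Let $A_m=\{i:J_i=I_m\}$. These sets are disjoint. For $(i_1,\dots,i_k)\in A_1\times\dots\times A_k$, let $B_{i_1\dots i_k}$ be the integral of $\psi$ against the following product measure. Subject $i_m$ has the average of $\mathsf d_t$ over $I_m$, and every other subject $i$ has $\sigma_{J_i}$. Define

$$
B_{\mathbf J}[v_1,\dots,v_k]=\sum_{i_1\in A_1,\dots,i_k\in A_k}B_{i_1\dots i_k}\prod_mv_{m,i_m}.
$$

The measures $\sigma_J$ for the cells in $[0,y_i]$ sum to $\mathsf c_{y_i}$. Hence

$$
\frac1{\prod_m|I_m|}\int_{I_1\times\dots\times I_k}K_k(y,t)\,dt=\sum_{\mathbf J:\ J_i\subseteq[0,y_i]\ \forall i}B_{\mathbf J}. \tag{A.4}
$$

**Step 4: Each $B_{\mathbf J}$ vanishes on $V^k$.** We may use a different baseline for each assignment. An assignment uses at most $s$ cells, so the gap before each $I_m$ contains an unused cell.

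Choose $0<z_1<\dots<z_k<Z$, a small $h>0$, and a subset $F\subseteq\{1,\dots,k\}$. Define a baseline as follows.

- It climbs to $z_m$ on one unused cell in the gap before $I_m$.
- It rises linearly from $z_m$ to $z_m+h$ on $I_m$ if $m\in F$.
- It is constant on all other cells.

For $m\in F$ and $i\in A_m$, we then have

$$
Q_i(J_i)=\sigma_{I_m}+h\int_0^1a_i(z_m+\theta h)\,\mathsf d_{t_m(\theta)}\,d\theta, \tag{A.5}
$$

where $t_m$ maps $[0,1]$ affinely and increasingly onto $I_m$. For every other subject, $Q_i(J_i)=\sigma_{J_i}$.

Form the alternating sum over these baselines:

$$
\varphi(h)=\sum_F(-1)^{k-|F|}\Big\langle\psi,\bigotimes_iQ_i(J_i)\Big\rangle .
$$

This is a signed sum of at most $4^s$ values of $\Psi$ at allowed baselines, so it is zero by Step 1.

The alternating sum also factors over the groups $A_m$. In each group it subtracts the product of the measures $\sigma_{I_m}$ from the product of the measures (A.5). Consequently

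$$
\varphi(h)=h^kB_{\mathbf J}[\mathbf a(z_1),\dots,\mathbf a(z_k)]+O(h^{k+1}). \tag{A.6}
$$

The coefficient of $h^k$ must vanish. For $k=0$, the same argument uses the zero baseline.

Let the $z_m$ range over disjoint intervals. By analyticity, $\mathbf a(z)$ spans $V$ on every interval, so $B_{\mathbf J}$ vanishes on $V^k$. By (A.4) and Lebesgue differentiation, so does $K_k(y,t)$ for almost every $t$. Now (A.3) and (A.2) give (ii). $\square$

### B Proof of Theorem 2

We first pass from random strata to fixed subjects. The argument is the classical polarization of unbiased estimation (Halmos, 1946).

**Claim 1.** *Let $\psi(D_1,\dots,D_s)$ be bounded and symmetric. Suppose $|E\psi|\le\varepsilon$ in every design with true score $f^*$. Then, for every allowed baseline, its mean given any covariates and any fixed censoring times is at most $C^s\varepsilon$ in absolute value. The constant depends only on $\pi_0$.*

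*Proof.* For a fixed baseline, the laws of $D$ generated by designs form a convex set. For $\mu_1,\dots,\mu_s$ in this set,

$$
s!\,\Big\langle\psi,\bigotimes_i\mu_i\Big\rangle=\sum_{F\subseteq\{1,\dots,s\}}(-1)^{s-|F|}\Big\langle\psi,\Big(\sum_{i\in F}\mu_i\Big)^{\otimes s}\Big\rangle . \tag{B.1}
$$

Thus $|\langle\psi,\bigotimes_i\mu_i\rangle|\le2^ss^s\varepsilon/s!\le(2e)^s\varepsilon$.

Let $\mu_{x,c}$ be the law of a subject with covariate $x$ and censoring time $c$. It is a linear combination of the two allowed laws $(1-\pi_0)\mu_{x,c}+\pi_0\mu_{x,\tau}$ and $\mu_{x,\tau}$. The total absolute weight is $(1+\pi_0)/(1-\pi_0)$. Multilinearity finishes the proof. $\square$

**Part (a).** Fix $b\in\Theta$. By Fisher consistency, $\nabla\ell(b)$ has mean zero in every design with true coefficient $b$. By Claim 1, each of its components satisfies Theorem 1(i), for all covariates, at the scores $\eta_i=b^\top x_i$.

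Since $s\le q$, some $s$ translates of $r$ are linearly independent. The Gram determinant of $r(\cdot+\eta_1),\dots,r(\cdot+\eta_s)$ on $[0,1]$ is therefore a nonzero analytic function of $\eta$. As $b\ne0$, we have $V=\mathbb R^s$ for almost every $(x_1,\dots,x_s)$.

Theorem 1 now shows that $\nabla\ell(b)$ has conditional mean zero under all hazards. Hence $\nabla L(b)=0$ whatever the true coefficient is. Since $\Theta$ is connected, $L$ is constant.

**Part (b).** *Step 1: The space $\mathcal E$.* A finite-dimensional translation-invariant space of analytic functions is the solution space of a linear differential equation with constant coefficients. Its complexification has a basis $u^je^{\omega u}$, with $0\le j\le d_\omega$.

Every element of $\mathcal E$ is integrable at $-\infty$, so every exponent has $\operatorname{Re}\omega>0$. Integration from $-\infty$ is then a bijection of $\mathcal E$ that commutes with translation. Hence the translates of $R$ also span $\mathcal E$.

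*Step 2: The loss.* Take $2q$ subjects with covariates $\mathbf x=(x_1,\dots,x_{2q})$. Let $e_1,\dots,e_q$ be a basis of $\mathcal E$, and let $\mathbf E_b$ be the matrix with entries $e_l(b^\top x_i)$. Set

$$
\Pi_b=\det(\mathbf E_b^\top\mathbf E_b)\,I-\mathbf E_b\operatorname{adj}(\mathbf E_b^\top\mathbf E_b)\,\mathbf E_b^\top .
$$

Always $\Pi_b\mathbf E_b=0$. For each $b\in\Theta$ and almost every $\mathbf x$, the matrix $\mathbf E_b$ has rank $q$, and then the kernel of $\Pi_b$ is exactly its range.

Let $\psi_b=\Pi_b(n_1,\dots,n_{2q})^\top$, with $n_i$ as in (2). Using a second, independent group of $2q$ subjects, define

$$
\ell(b)=e^{-|\mathbf x-\mathbf x'|^2}\,\psi_b^\top\psi_b' .
$$

This is a standard way of turning conditional moments into a loss (see Lavergne and Patilea, 2013). It is smooth.

Write $g(\mathbf x;b)=E(\psi_b\mid\mathbf x)$. The Gaussian kernel has a strictly positive Fourier transform. Therefore $L(b)\ge0$, with equality exactly when $g(\cdot;b)=0$ almost surely.

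We have $E(n_i\mid\mathbf x)=\rho_{\mathbf x}(\beta^\top x_i)$, where

$$
\rho_{\mathbf x}(v)=\int_0^\tau a(\Lambda_0(t),v)\prod_jP(Y_j>t\mid x_j)\,d\Lambda_0(t).
$$

Since $r(u+v)=\sum_le_l(u)\tilde e_l(v)$ with $\tilde e_l\in\mathcal E$, the function $\rho_{\mathbf x}$ lies in $\mathcal E$. Thus $g(\mathbf x;\beta)=0$, and the loss is Fisher consistent.

*Step 3: Extreme exponents.* Suppose $\Lambda_0(\tau)>0$. The at-risk probabilities are bounded below, so

$$
\rho_{\mathbf x}(v)\ge c\,R(v+\log\Lambda_0(\tau)).
$$

Because $R$ is increasing and its translates span $\mathcal E$, every element of $\mathcal E$ is bounded in absolute value by a multiple of a translate of $\rho_{\mathbf x}$.

Let $\omega_-$ and $\omega_+$ be the least and greatest real parts of the exponents. Let $d$ be the largest $d_\omega$ among exponents of real part $\omega_+$. Letting $v\to+\infty$ shows that $\rho_{\mathbf x}$ contains a term $v^de^{\omega v}$ with $\operatorname{Re}\omega=\omega_+$. Letting $v\to-\infty$ shows that it contains an exponent of real part $\omega_-$.

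*Step 4: Uniqueness.* Fix $b\in\Theta$. The functions $x\mapsto\rho(\beta^\top x)-\tilde\rho(b^\top x)$, with $\rho,\tilde\rho\in\mathcal E$, form a space of analytic functions of dimension at most $2q$. For almost every $\mathbf x$, evaluation at its $2q$ points is injective on this space.

So $L(b)=0$ implies that, for some $\mathbf x$ and some $\tilde\rho\in\mathcal E$,

$$
\rho_{\mathbf x}(\beta^\top x)=\tilde\rho(b^\top x)\quad\text{for all }x\in\mathbb R^p .
$$

Since $\rho_{\mathbf x}$ is not constant, $b=\theta\beta$ and $\rho_{\mathbf x}(v)=\tilde\rho(\theta v)$ for some $\theta$. Step 3 gives $\theta>0$, $\omega_+\le\theta\omega_+$ and $\omega_-\ge\theta\omega_-$. Hence $\theta=1$.

*Step 5: Curvature.* The matrix $\Pi_b$ annihilates $(\rho_{\mathbf x}(b^\top x_i))_i$ for every $b$. The derivative of $g$ at $\beta$ in a direction $h\ne0$ is therefore

$$
-\Pi_\beta\big(\rho_{\mathbf x}'(\beta^\top x_i)\,h^\top x_i\big)_i .
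$$

The second derivative of $L$ in that direction is twice the Gaussian quadratic form of this function. Suppose it is zero. The evaluation argument of Step 4 then gives $\rho_{\mathbf x}'(\beta^\top x)\,h^\top x=\tilde\rho(\beta^\top x)$ identically, for some $\mathbf x$ and $\tilde\rho\in\mathcal E$.

It follows that $h$ is parallel to $\beta$ and that $v\rho_{\mathbf x}'(v)\in\mathcal E$. But this function contains a term $v^{d+1}e^{\omega v}$ with $\operatorname{Re}\omega=\omega_+$, contradicting the choice of $d$. $\square$

### C Proof of Theorem 3

**Part (a).** Fix distinct $x_1,\dots,x_s$. Any $\eta\in(-M,M)^s$ can be their vector of true scores. Differentiate the objective in the direction $1\{x=x_j\}$ and apply Claim 1. This shows that $\partial_j\ell(\eta)$ satisfies Theorem 1(i) at the scores $\eta$, for every $j$.

Fix cells and an assignment as in Appendix A, and form the coefficients $B_{i_1\dots i_k}(\eta)$ from the loss $\ell(\eta)$. They are twice continuously differentiable. Fix $m$ and real numbers $u_l$ for $l\ne m$. For $i\in A_m$, put

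$$
H_i(\eta)=\sum_{(i_1,\dots,i_k):\ i_m=i}B_{i_1\dots i_k}(\eta)\prod_{l\ne m}r(u_l+\eta_{i_l}).
$$

The factors $r(u_l+\eta_{i_l})$ do not involve the scores of subjects in $A_m$. Step 4 of Appendix A, applied to $\partial_j\ell$, therefore gives

$$
\sum_{i\in A_m}r(u+\eta_i)\,\partial_jH_i(\eta)=0\qquad\text{for all }j\in A_m,\ u\in\mathbb R,\ \eta\in(-M,M)^s. \tag{C.1}
$$

Take distinct $i,j\in A_m$. Differentiate the $j$th equation in $\eta_i$, differentiate the $i$th equation in $\eta_j$, and subtract. The second derivatives cancel, leaving

$$
r'(u+\eta_i)\,\partial_jH_i=r'(u+\eta_j)\,\partial_iH_j\qquad\text{for all }u. \tag{C.2}
$$

If the translates of $r'$ spanned at most one dimension, $r'$ would be a multiple of an exponential. Positivity and integrability at $-\infty$ would then force $r=c_1e^{c_2u}$, which is excluded. By analyticity, the two translates in (C.2) are thus linearly independent for almost every $\eta$.

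Hence $\partial_jH_i=0$ for $i\ne j$, at every $\eta$ by continuity. Equation (C.1) then gives $\partial_jH_j=0$.

Let $\mathbf 1_j$ be the $j$th coordinate vector, and consider the form $B_{\mathbf J}$ of the statistic $\partial_j\ell$. We have shown that, if $j\in A_m$, this form vanishes when its $m$th argument is $\mathbf 1_j$ and its other arguments lie in $V$. It vanishes by definition when $\mathbf 1_j$ is placed in an argument $l$ with $j\notin A_l$. So it vanishes on $(V+\mathbb R\mathbf 1_j)^k$.

By (A.4), (A.3) and (A.2), the statistic $\partial_j\ell(\eta)$ has mean zero whatever the hazard of subject $j$ may be, provided the other subjects follow the model with scores $\eta_i$. Integrating in $\eta_j$ proves (a).

**Part (b).** Under a nonatomic law the covariates are distinct almost surely. By (a), the conditional mean of each $\partial_j^2\ell$ at the truth is zero. Therefore, for bounded $g$,

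$$
\frac{d^2}{d\theta^2}L(f^*+\theta g)\Big|_{\theta=0}=E\big[\mathcal H(X_1,X_2)\,g(X_1)g(X_2)\big],
$$

where $\mathcal H=s(s-1)E(\partial_1\partial_2\ell\mid X_1,X_2)$ is bounded. For $s=1$, take $\mathcal H=0$.

Choose an orthonormal sequence $g_n$ of mean-zero functions with values $\pm1$. The functions $g_n\otimes g_n$ are also orthonormal, so the right side tends to zero by Bessel's inequality. Inequality (3) would bound it below by $2c$.

**The Cox model.** This case is known (Zeng et al., 2024), and we include the short argument. Given the covariates of a pair, the first exit is an event with probability bounded below. Given also that it is an event, it belongs to subject 1 with a probability that is logistic in $c_2\{f^*(X_1)-f^*(X_2)\}$. Put $g=f-f^*$. Since the scores are bounded, the excess logistic loss is at least a constant times $E\{g(X_1)-g(X_2)\}^2=2\operatorname{Var}g(X)$. $\square$

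### D Proof of Theorem 4

We need a quantitative form of Theorem 1. Let $\|\psi\|$ be the supremum of $|\langle\psi,\bigotimes_i\mu_i\rangle|$ over probability laws $\mu_i$ whose event parts have densities. Thus $\|\psi\|\le\sup|\psi|$.

**Claim 2.** *Consider $s\ge2$ proportional odds subjects with $|\eta_i|\le M$. Suppose any two scores are either equal or at least $\gamma$ apart, where $0<\gamma\le1/2$. Suppose $|E\psi|\le\varepsilon$ for all allowed baselines and all fixed censoring times. Let $\lambda_i$ be any hazards with $\int_0^\tau\lambda_i\le\bar\Lambda$, and with $\lambda_i=\lambda_j$ whenever $\eta_i=\eta_j$. Then, for every $y$,*

$$
|\Psi(y,\lambda)|\le\gamma\|\psi\|+(s/\gamma)^{Cs}\varepsilon,
$$

*where $C$ depends only on $M$, $Z$ and $\bar\Lambda$.*

*Proof.* Put $G=s/\gamma\ge4$ and $\varrho=\min(Z,e^{-M}/2)$. Fix cells and an assignment as in Appendix A. Restrict each level $z_m$ to the window

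$$
\big[(m-\tfrac34)Z/s,\ (m-\tfrac12)Z/s\big].
$$

*Step 1: Extracting the coefficient in (A.6).* For $0\le h\le h_0:=\varrho/(6G)$, the baselines that define $\varphi(h)$ are allowed. Since $1/S\le1+e^MZ$, equation (A.1) gives $|\varphi(h)|\le C^s\varepsilon$ on this interval.

For complex $|h|\le\varrho$, we have $|h\,a_i(z_m+\theta h)|\le1$. So (A.5) extends $\varphi$ holomorphically to this disc, with $|\varphi|\le C^s\|\psi\|$.

Let $\nu\ge s$ be an integer. On $[0,h_0]$, the Taylor polynomial of degree $\nu$ differs from $\varphi$ by at most $C^s\|\psi\|(6G)^{-\nu}$. A polynomial of degree $\nu$ bounded by one on $[0,1]$ has coefficients at most $6^\nu$, by the Bernstein–Walsh inequality and Cauchy's estimate. Applying this to the coefficient of $h^k$ gives

$$
\big|B_{\mathbf J}[\mathbf a(z_1),\dots,\mathbf a(z_k)]\big|\le G^{Cs}\big(6^\nu\varepsilon+G^{-\nu}\|\psi\|\big). \tag{D.1}
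$$

*Step 2: Interpolation.* The form $B_{\mathbf J}$ sees its $m$th argument only on $A_m$. Suppose there are $n_m\le|A_m|$ distinct values $w_i=e^{-\eta_i}$ in this group. They are at least $e^{-M}\gamma$ apart. Choose $n_m$ points $\zeta_l$ in the $m$th window, with spacing $Z/(4s^2)$.

The inverse of the Cauchy matrix $\big(1/(\zeta_l+w_i)\big)$ has entries of absolute value

$$
\frac{\prod_{l'}(\zeta_{l'}+w_i)\prod_{i'}(\zeta_l+w_{i'})}{(\zeta_l+w_i)\prod_{l'\ne l}|\zeta_l-\zeta_{l'}|\prod_{i'\ne i}|w_i-w_{i'}|}\le G^{Cn_m}.
$$

Let $v_m$ be any vector that is constant on equal scores. On $A_m$, it agrees with a combination of the vectors $\mathbf a(\zeta_l)$ whose total absolute weight is at most $G^{Cn_m}|v_m|_\infty$.

The groups are disjoint, so $\sum_mn_m\le s$. After enlarging $C$, the right side of (D.1) multiplied by $\prod_m|v_m|_\infty$ therefore bounds $|B_{\mathbf J}[v_1,\dots,v_k]|$.

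*Step 3: Summation.* There are at most $(s+2)^{2s}$ assignments. By (A.4), a bound of the same form holds for $K_k$ at almost every $t$. Insert it in (A.3) and use $\sum_k(s\bar\Lambda)^k/k!\le e^{s\bar\Lambda}$. For some $C_1\ge1$,

$$
|\Psi(y,\lambda)|\le G^{C_1s}\big(6^\nu\varepsilon+G^{-\nu}\|\psi\|\big).
$$

Take $\nu=\lceil C_1s\rceil+1$. $\square$

**Part (b).** Symmetrize $\psi$, and put $\varepsilon=\operatorname{bias}(\psi)$. In the stated design, two of the scores $\beta^\top X_i$ lie within $\gamma$ of each other with probability at most $\bar ps^2\gamma$.

Outside this event, apply Claims 1 and 2 and (A.2) to the hazards generated by $\beta'$, with $\bar\Lambda=\log(1+e^MZ)$. This gives

$$
\Delta\le(1+\bar ps^2)\gamma+(s/\gamma)^{Cs}\varepsilon .
$$

Choose $\gamma=\Delta/\{2(1+\bar ps^2)\}$. Since $s/\Delta\ge2$, the result follows after enlarging $C$.

**Part (a).** Fix $x_1,\dots,x_s$ with distinct scores $b^\top x_i$. Let $\mathcal M$ be the set of laws of $D$ whose covariate lies among these points and whose event part has a density. Put

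$$
\psi=\ell(\theta b)-\ell(b),\qquad m_\theta=\sup_{\mu_i\in\mathcal M}\Big|\Big\langle\psi,\bigotimes_i\mu_i\Big\rangle\Big|<\infty .
$$

In every design supported on these points, Fisher consistency gives $E_b\psi\ge0\ge E_{\theta b}\psi$. The log likelihood of one proportional odds subject has derivative at most one in absolute value with respect to the score. The two one-subject laws thus differ by $O(|\theta-1|)$ in total variation, uniformly over designs. Replacing subjects one at a time gives

$$
|E_b\psi|\le|E_b\psi-E_{\theta b}\psi|\le Cs\,|\theta-1|\,m_\theta .
$$

Let $\mu_0$ choose a covariate uniformly from the $s$ points and censor at $\tau$ with no event. For $\mu\in\mathcal M$, put $\mu'=(\mu+\mu_0)/2$. Under $\mu'$, each conditional at-risk probability is at least $1/(2s)$. Each conditional cumulative hazard is therefore at most $2s$.

Apply Claims 1 and 2 and (A.2) to every $s$-tuple of the points, including tuples with repeats. For all sufficiently small $\gamma$,

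$$
|\langle\psi,(\mu')^{\otimes s}\rangle|\le\big(\gamma+C_{s,\gamma}|\theta-1|\big)m_\theta .
$$

The laws $\mu'$ form a convex set that contains $\mu_0$, and $\mu=2\mu'-\mu_0$. By (B.1),

$$
m_\theta\le(6e)^s\big(\gamma+C_{s,\gamma}|\theta-1|\big)m_\theta .
$$

Choose $\gamma$ small and then $\theta$ close to one. This forces $m_\theta=0$.

The same argument applies at every point of the ray through $b$ inside $\Theta$. The conditional expected loss given $x_1,\dots,x_s$ is therefore locally constant on that segment, and hence constant. When $X$ has a density, the scores are distinct almost surely. Integrating proves (a). $\square$

### E Proof of Theorem 5

Put $p_0=\pi_0/(1+e^MZ)$, so that $P(Y=\tau\mid X)\ge p_0$.

**Part (a).** Each new subject stops a relay with probability at least $p_0$. The number of relays is the sum of two independent geometric variables. Hence $N$ has an exponential tail.

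We have $0\le U_k\le W_k$ and $w\le W_k\le1$. The $k$th term of $\xi$ is thus at most $\{(1-w)/(1-w/2)\}^{k-1}$. Differentiating up to three times in $b$ multiplies this bound by at most $Ck^3$. These bounds are summable.

**Part (b).** *Step 1: The relay recovers the baseline.* For $0<t\le\tau$, let

$$
v(t)=\sum_{j\ge0}P(\text{the first }j\text{ subjects have }Y<t\text{ and do not stop the relay}).
$$

Write $S^\circ(t)=P(T^\circ\ge t)$. Conditioning on the first subject with $Y\ge t$ gives

$$
S^\circ(t)=v(t)\,P(Y\ge t),\qquad P(T^\circ\in dt,X^\circ\in dx)=v(t)\,P(Y\in dt,\delta=1,X\in dx). \tag{E.1}
$$

In particular $v\le1/p_0$, and $S^\circ$ is absolutely continuous. Also $S^\circ\ge p_0$, since the first subject may have $Y=\tau$. Define

$$
A_f(t)=E\big[e^{-f(X^\circ)};\,T^\circ<t\big],\qquad \Gamma_f(t)=A_f(t)/S^\circ(t).
$$

The true hazard satisfies $\{e^{-f^*(x)}+\Lambda_0(t)\}\lambda(t\mid x)=\Lambda_0'(t)$. Multiply by $v(t)P(Y\ge t\mid x)$ and average over $x$. By (E.1),

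$$
dA_{f^*}-\Lambda_0\,dS^\circ=S^\circ\,d\Lambda_0 .
$$

Thus $A_{f^*}=S^\circ\Lambda_0$, that is, $\Gamma_{f^*}=\Lambda_0$.

*Step 2: The objective is a Brier score.* Given the initial pair,

$$
E\xi=EU_1\sum_{k\ge0}(1-EW_1)^k=\frac{e^{-f(X_i)}+\Gamma_f(t)}{e^{-f(X_i)}+e^{-f(X_j)}+2\Gamma_f(t)} .
$$

Define

$$
p_f=\frac{e^{-f(X_2)}+\Gamma_f(t)}{e^{-f(X_1)}+e^{-f(X_2)}+2\Gamma_f(t)} .
$$

The conditional mean of the loss is then $(1\{i=1\}-p_f)^2$.

Given the covariates, and given that the first exit is an event at time $t$, the probability that $i=1$ is $\lambda_1(t)/\{\lambda_1(t)+\lambda_2(t)\}$. By Step 1 this equals $p_{f^*}$. Therefore

$$
L(f)-L(f^*)=E\big[(p_f-p_{f^*})^2;\ \text{the first exit is an event}\big]\ge0. \tag{E.2}
$$

*Step 3: Quadratic growth.* We may assume $\Lambda_0(\tau)>0$. Adding a constant to $f$ does not change $p_f$. In (E.2) we may therefore assume that $g=f-f^*$ has mean zero, with $|f|\le3M$. Put $\sigma^2=Eg(X)^2$.

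Let $0<z_0\le\Lambda_0(\tau)$, and consider times with $\Lambda_0(t)\le z_0$. The conditional probability of an event by such a time is at most $e^Mz_0$. By (E.1),

$$
\Gamma_f(t)\le Cz_0,\qquad|\Gamma_f(t)-\Lambda_0(t)|\le Cz_0\sigma .
$$

In this range, the function $-\log(e^{-\eta}+\Gamma)$ has $\eta$-derivative $1+O(z_0)$ and a bounded $\Gamma$-derivative. Hence

$$
\operatorname{logit}p_f-\operatorname{logit}p_{f^*}=g(X_1)-g(X_2)+O(z_0)\big\{|g(X_1)|+|g(X_2)|+\sigma\big\}.
$$

Its $L^2$ norm over independent $X_1,X_2$ is at least $(\sqrt2-Cz_0)\sigma$. Take $z_0=\min\{\Lambda_0(\tau),c\}$, with $c$ small enough that this is at least $\sigma$.

The logits are bounded, so $E(p_f-p_{f^*})^2\ge c\sigma^2$ at each such time. Given the covariates, the density of a first exit that is an event at $t$ is at least $2p_0^2\Lambda_0'(t)/(Z+e^M)$. Integrating in (E.2) gives

$$
L(f)-L(f^*)\ge cz_0\sigma^2\ge c'\Lambda_0(\tau)\sigma^2 .
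$$

**Part (c).** By (E.2), $E_\beta\nabla\ell(\beta)=0$ in every design. By (a), truncation changes the mean gradient by at most $Ce^{-cs}$ under any true coefficient. This proves the bias bound. The auxiliary random integers can be averaged out to obtain a function of the $s$ subjects alone.

Under the true coefficient $\beta'$, the objective has gradient zero at $\beta'$. By (b), its Hessian there is at least $2c\Lambda_0(\tau)\operatorname{Cov}(X)$. Its third derivatives are bounded by (a). In the fixed design, it follows that

$$
|E_{\beta'}\nabla\ell(\beta)|\ge c''|\beta'-\beta|
$$

for some $c''>0$ and all $\beta'$ close enough to $\beta$. For large $s$, truncation removes at most half of this. $\square$
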